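# Querying Outside the Ball: Optimal Learning of Generalized Linear Models with $\tilde O(\varepsilon^{-5/6})$ Full-Batch Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many full-batch gradients are needed to learn a linear predictor under a convex, Lipschitz and possibly non-smooth loss. Amir, Livni and Srebro showed that gradient descent (GD) reaches excess risk $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ samples and $\tilde O(\varepsilon^{-2})$ iterations. We give a randomized method that, in any dimension, needs $O(\varepsilon^{-2})$ samples and only $\tilde O(\varepsilon^{-5/6})$ evaluations of the empirical risk and its subgradient. This is below even the $O(\varepsilon^{-1})$ iterations of Nesterov's smoothing, which needs access to the individual examples. The method combines cuts through Gaussian centroids with gradients taken at randomly perturbed points. For GD itself, we remove the logarithmic factors from the risk bound and prove it with high probability without clipping.

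## 1 Introduction

A full-batch method sees its training set only through the empirical risk and its gradients. In general stochastic convex optimization this restriction is costly: excess risk $\varepsilon$ requires $\Omega(\varepsilon^{-4})$ such queries [2]. Amir, Livni and Srebro [1] showed that generalized linear models (GLMs) are easier. There, unprojected GD learns with $\tilde O(\varepsilon^{-2})$ samples and iterations.

This matches the classical black-box lower bound for non-smooth convex optimization [16]. The hard functions behind that bound, however, are not empirical risks of GLMs. Can a method exploit the generalized linear form when it never sees a single example?

**Our main result.** We show that $\tilde O(\varepsilon^{-5/6})$ full-batch queries suffice, with the optimal $O(\varepsilon^{-2})$ samples. The loss and the distribution are as general as in [1].

| Method | Access to the sample | Samples | Queries |
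|---|---|---|---|
| GD [1] | full-batch | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-2})$ |
| Nesterov's smoothing [17] | individual examples | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-1})$ passes |
| Theorem 3.1 | full-batch | $O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-5/6})$ |

A change of algorithm is unavoidable, since GD needs $\Omega(\varepsilon^{-2})$ iterations at every learning rate (Section 4). Our method is randomized, uses function values, and queries points far outside the ball it competes with. We count oracle calls only and make no claim about running time. The logarithmic factors are large, and we do not know whether the exponent $5/6$ is optimal.

**Averaged Gradients vs Access to the Data.** Nesterov's method replaces each example's loss by a smooth one. With separate access to the data matrix and its transpose, the associated bilinear saddle-point problem can even be solved with $O(\varepsilon^{-2/3})$ matrix-vector products [10]. We do not improve on that result. Neither operation is available to a full-batch method, and for such methods the best dimension-free bound we found in the literature is $O(\varepsilon^{-2})$. The known guarantees for bundle methods for SVMs are of this order as well; see [21].

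**Context and Insights.** The closest algorithm to ours is that of Loginov et al. [14]. They combine an accelerated level method [11] with slowly moving centers of a polytope, and obtain faster rates on the $\ell_1$ ball; see also [6]. Their gain comes from a small feasible set, while we compete with the whole Euclidean ball.

We also use the center-of-gravity method [12], with a measure other than volume as in [4], and randomized smoothing [8]. We correct an expensive gradient by cheap gradient differences, as in variance reduction [9]. The number of expensive gradients, $\tilde O(\varepsilon^{-2/3})$, is the one familiar from ball acceleration [7]. Our contribution is to show that, for GLMs, the corrected gradients give valid cuts, control the curvature, and lie close to a low-dimensional subspace.

## 2 Problem Setup and Background

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $D$. For $w\in\mathbb R^d$, write
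$$F_D(w)=\mathbb E_{z\sim D}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad \mathcal W^B=\{w:\|w\|\le B\}.$$
We assume $\mathbb E|f(0;z)|<\infty$. The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides powers of $\log n$, $\log(LB/\varepsilon)$ and $\log(1/\delta)$, but never a dependence on $d$.

### 2.1 Full-Batch Methods (without projections)

A *query* at any $w\in\mathbb R^d$ returns $F_S(w)$ and an arbitrary subgradient $\nabla F_S(w)$. A full-batch method has no other access to $S$. The basic example is GD:
$$w_0=0,\qquad w_{t+1}=w_t-\eta\nabla F_S(w_t),\qquad \bar w_T=\frac1T\sum_{t=1}^T w_t .$$

### 2.2 Generalized Linear Models

Throughout, $z=(x,y)$ and
$$f(w;z)=\ell(w\cdot\phi(x),y),\qquad \|\phi(x)\|\le1,\qquad \ell(\cdot,y)\text{ convex and $L$-Lipschitz}.\tag{1}$$
The main theorem of [1] states that
$$\mathbb E F_D(\bar w_T)-\min_{\mathcal W^B}F_D\le\tilde O\Big(\frac{\eta L^2T}{n}+\frac{\eta L^2\sqrt T}{\sqrt n}+\eta L^2+\frac{B^2}{\eta T}\Big).\tag{2}$$

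**Uniform Convergence of GLMs.** We use the Rademacher bound of [3] in an offset form, in the spirit of [13]. The proof is in Appendix B.

**Lemma 2.1.** *Fix $u\in\mathbb R^d$ and $\alpha>0$, and let*
$$Y=\sup_w\big\{(F_D-F_S)(w)-(F_D-F_S)(u)-\alpha\|w-u\|^2\big\}\ge0 .$$
*For every $t\ge0$, with probability at least $1-e^{-t}$ we have $Y\le 32L^2(1+t)/(\alpha n)$. Hence $\mathbb EY\le64L^2/(\alpha n)$.*

## 3 Main Results

**Theorem 3.1.** *There are randomized full-batch methods with the following guarantees, for every loss of the form (1) and every $D$.*

*(a) Given $B>0$ and $\varepsilon\in(0,LB]$, after $\tilde O\big((LB/\varepsilon)^{5/6}\big)$ queries the output satisfies*
$$\mathbb E F_D(\hat w)-\min_{\mathcal W^B}F_D\le\varepsilon+O\Big(\frac{LB}{\sqrt n}\Big).$$

*(b) With no radius given, after $\tilde O(n^{5/12})$ queries the output satisfies*
$$\mathbb E F_D(\hat w)\le\inf_{u\in\mathbb R^d}\Big\{F_D(u)+O\Big(\frac{L(\|u\|^2+1)}{\sqrt n}\Big)\Big\}.$$

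In [1], the guarantee in (b) costs $n$ queries and carries a logarithmic factor. The method in (a) uses neither projections nor a penalty, and $B$ only sets its scale. The method in (b) uses a norm penalty once, to choose among $O(\log n)$ runs.

Both parts follow from a statement about a fixed sample.

**Theorem 3.2.** *Let $B>0$, $\varepsilon\in(0,LB]$ and $\delta\in(0,1]$. There is a randomized full-batch method that always makes $\tilde O\big((LB/\varepsilon)^{5/6}\big)$ queries and returns $\hat w\in\mathcal W^{4B}$. For every sample $S$, with probability at least $1-\delta$,*
$$F_S(\hat w)\le\min_{\mathcal W^B}F_S+\varepsilon .$$

### 3.1 High Probability Rates

The high probability bound in [1] clips the predictions and restricts the loss further. Ours needs neither.

**Theorem 3.3.** *Run the method of Theorem 3.2 with failure probability $\delta/2$. With probability at least $1-\delta$,*
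$$F_D(\hat w)-\min_{\mathcal W^B}F_D\le\varepsilon+O\Big(LB\sqrt{\frac{\log(2/\delta)}{n}}\Big).$$

## 4 Comparison with gradient descent

The bound (2) can also be sharpened without changing the algorithm.

**Theorem 4.1.** *For all $\eta$ and $T$, with probability at least $1-\delta$,*
$$F_D(\bar w_T)\le\min_u\Big\{F_D(u)+\frac{\|u\|^2}{\eta T}\Big\}+3\eta L^2+O\Big(\frac{\eta L^2T\log(e/\delta)}{n}\Big).$$
*The same bound holds in expectation, without the logarithm.*

The proof is in Appendix C. Like Telgarsky's analysis of unprojected mirror descent [20], it compares with a regularized population minimizer and keeps the distance term in the regret inequality; see also [18]. No analysis can improve the iteration count of GD.

**Claim.** *For all $\eta$ and $T$, there is a one-dimensional deterministic GLM on which $F_D(\bar w_T)-\min_{\mathcal W^B}F_D\ge LB/(4\sqrt T)$.*

*Proof.* First take $f(w)=L|w-a|$ with $a=\min\{\eta L/4,B\}$. The iterates alternate between $\eta L$ and $0$, so $\bar w_T\ge\eta L/2$ and the excess risk is at least $\eta L^2/4$.

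Next take $f(w)=-bw$ with $b=\min\{L,B/(2\eta T)\}$. Then $\bar w_T\le B/2$, and the excess risk is at least $\min\{LB/2,B^2/(4\eta T)\}$. The larger of the two bounds is at least $LB/(4\sqrt T)$. ∎

## 5 Technical Overview

This section defines the method and explains its parameters. By rescaling, take $L=B=1$. Absorbing $\|\phi(x_i)\|$ into the loss, write
$$F(w):=F_S(w)=\frac1n\sum_i\ell_i(e_i\cdot w),\qquad \Sigma=\frac1n\sum_i e_ie_i^\top,$$
where the $e_i$ are unit vectors and the $\ell_i$ are convex and $1$-Lipschitz. Then $\operatorname{tr}\Sigma=1$, and Cauchy–Schwarz gives
$$h=\frac1n\sum_i\beta_ie_i\quad\Longrightarrow\quad hh^\top\preceq\Big(\frac1n\sum_i\beta_i^2\Big)\Sigma.\tag{3}$$

Let $K\ge4$ be the smallest power of two such that
$$K\ge\Lambda^{14}\varepsilon^{-1/6},\qquad\text{where }\Lambda=\lceil10^4\log(nK/\delta)\rceil .$$
Thus $K=\tilde O(\varepsilon^{-1/6})$ and $\Lambda\ge10^4$. We aim for error about $K^{-6}$ with about $K^5$ queries. Set
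$$\sigma=K^{-6},\qquad\Delta=\Lambda^2\sigma,\qquad\Gamma=\Lambda^4\sigma,\qquad Q=K^5,$$
$$\kappa=10/Q,\qquad s^2=5/Q,\qquad\tau=\Lambda^{-9}K^{-4},\qquad N=\Lambda^{12}K^4 .$$
Note that $\Delta\le\kappa$ and $N\Lambda\le Q/5$. Bisection will reduce the problem to finding a point with $F\le2\Gamma$ when $\min_{\mathcal W^1}F\le0$.

**Cuts.** Let $\gamma$ be the centered Gaussian measure with covariance $s^2I$. The method keeps a polyhedron $P$ and the mean $c$ of $\gamma$ conditioned on $P$. To *cut along $g$* is to replace $P$ by $P\cap\{w:g\cdot(w-c)\le0\}$ and recompute $c$. By (3), the gradients are nearly low-rank. This allows $Q$ cuts to maintain $F(c)\le\kappa$, which still misses the target by a factor of about $K$.

**Smoothing.** A *smoothing of order $M$* draws $m=M\Lambda$ independent standard Gaussian vectors $\xi_j\in\mathbb R^d$ and sets
$$G(w)=\sum_{k=0}^Jq_k\,\frac1m\sum_{j=1}^mF(w+2^k\sigma\xi_j),\qquad J=6\log_2K,\qquad q_k=\frac{2^{-k}}{\sum_{k'=0}^J2^{-k'}} .$$
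Its linearization at $p$,
$$G_p(w)=G(p)+\nabla G(p)\cdot(w-p),$$
costs at most $M\Lambda^2$ queries. Smoothing spreads each kink of each $\ell_i$ over about $M$ smaller kinks. Order $K$ gains the missing factor, but we can afford only about $K^4$ linearizations of that order.

**Probes.** Between two expensive linearizations we use cheap corrections. Given $G_p$ and $c$, a *probe* draws a fresh smoothing $G'$ of order $1$ and returns the affine function
$$\Psi=G_p+\Lambda^{-3}\sum_{j=0}^{\log_2K}2^{-j}\big(G'_{p_j}-G'_p\big),\qquad p_j=p+2^jK^{-4}(c-p).\tag{4}$$
Up to an error $\Delta$, the function $\Psi$ lies below $G$. The difference $\Psi(c)-G_p(c)$ bounds the curvature in the direction $c-p$. Moreover, few kinks lie between $p$ and the $p_j$, so by (3) the correction typically has very small coefficients.

**The procedure** $\mathrm{Level}(F)$.

1. Draw a smoothing $G$ of order $K$, and set $P=\mathbb R^d$ and $c=\bar w=0$. While $F(c)>\kappa$, cut along $\nabla F(c)$. Then set $\bar w=c$.
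2. Perform $N$ rounds. In each, set $p=(1-\tau)\bar w+\tau c$ and compute $G_p$.
   - If $G_p(c)\le\Gamma$, the round *succeeds*. Set $\bar w=p$.
   - Otherwise the round *fails*. Repeat the following with $p$ fixed. If $F(c)>\kappa$, cut along $\nabla F(c)$. If not, run a probe; cut along $\nabla\Psi$ if $\Psi(c)>3\Delta$, and end the round if $\Psi(c)\le3\Delta$.
3. Return $\bar w$. If the number of cuts reaches $Q$ at any earlier time, return $\bar w$ at once.

The analysis shows that the budget of $Q$ cuts is never reached. It also shows that many consecutive rounds cannot fail unless $c$ makes a long move, and long moves are rare.

## References

1. I. Amir, R. Livni, N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328, 2022.
2. I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.
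3. P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.
4. A. Basu, T. Oertel. Centerpoints: a link between optimization and convex geometry. SIAM J. Optim., 2017.
5. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
6. B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
7. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
8. J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
9. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
10. I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
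11. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 2015.
12. A. Levin. On an algorithm for the minimization of convex functions. Soviet Math. Dokl., 1965.
13. T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
14. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
15. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
16. A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
17. Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.
18. S. Paik, K. Zhou, M. Telgarsky, R. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
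19. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. JASA, 1967.
20. M. Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. COLT, 2022.
21. X. Zhang, A. Saha, S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. NeurIPS, 2010.

## A Main Proofs

### A.1 Properties of the smoothing

Put $\zeta_{ij}=e_i\cdot\xi_j$. For each $i$, these are $m$ independent standard normal variables. Call a smoothing of order $M\le K$ *good* if, for every $i$:

- **(E1)** $|\zeta_{ij}|\le\Lambda$ for all $j$.
- **(E2)** Every closed interval of length $l$ contains at most a fraction $l+4/M$ of the $\zeta_{ij}$.
- **(E3)** At least a tenth of the $\zeta_{ij}$ exceed $1$, and at least a tenth are below $-1$.

For (E2), split the line into $M$ cells of equal Gaussian mass. Each has length at least $2/M$. By Chernoff's bound, a given cell holds at most $2\Lambda$ points, except with probability $e^{-\Lambda/3}$. An interval of length $l$ meets at most $lM/2+2$ cells, which gives (E2).

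For (E3), use Hoeffding's inequality and $\mathbb P(\zeta_{ij}>1)>0.158$. Altogether,
$$\mathbb P(\text{not good})\le n\big(2me^{-\Lambda^2/2}+Me^{-\Lambda/3}+2e^{-\Lambda/150}\big)\le\delta K^{-10}.\tag{5}$$

Let $\mu_i$ be the second derivative of $\ell_i$, a nonnegative measure of mass at most $2$. Define a measure $\pi$ on pairs $(i,\rho)$ by
$$\int\varphi\,d\pi=\frac1n\sum_i\int\varphi(i,\rho)\,\mu_i(d\rho).$$
For a point $p$, let $R_p(i,\rho)=\max\{\sigma,|\rho-e_i\cdot p|\}$, and define
$$\mathcal N_p(v)=\int\frac{\sigma}{R_p}|e_i\cdot v|\,d\pi,\qquad
\mathcal H_p(v)=\Lambda^{-5}\int\frac{\sigma}{R_p}|e_i\cdot v|\min\Big\{1,\frac{|e_i\cdot v|}{K^4R_p}\Big\}d\pi .$$
Both measure how much $v$ moves the examples that are near a kink at $p$. They appear only in the analysis.

Let $\nu_i$ be the law of $2^k\sigma\zeta_{ij}$, where $k$ has probabilities $q_k\in[2^{-k-1},2^{-k}]$ and $j$ is uniform. Then $G$ is obtained from $F$ by replacing $\ell_i$ with $\int\ell_i(\cdot+t)\,\nu_i(dt)$. The second derivative of this function gives a set $U$ the mass $\int\nu_i(\rho-U)\,\mu_i(d\rho)$.

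Write $r=\rho-e_i\cdot p$ and $b=e_i\cdot v$. Let $I$ be the closed interval with endpoints $r$ and $r-b$, and let $I^\circ$ be its interior. By the sum rule, for any choice of subgradients,
$$\nabla G(p+v)-\nabla G(p)=\frac1n\sum_i\beta_ie_i,\qquad\beta_ib\ge0,\qquad\int\nu_i(I^\circ)\,d\mu_i\le|\beta_i|\le\int\nu_i(I)\,d\mu_i.\tag{6}$$

**Lemma A.1.** *Let $G$ be a good smoothing of order $M$. For all $p,v,w$:*

*(a) $|G(w)-F(w)|\le\Delta$.*

*(b) $|(\nabla G(p)-\nabla F(p))\cdot w|\le2\Lambda\,\mathcal N_p(w)$.*

*(c) If $\|v\|\le\sigma/2$, then*
$$|(\nabla G(p+v)-\nabla G(p))\cdot w|\le\Lambda^3\int\frac\sigma{R_p}\Big(\frac{|e_i\cdot v|}{R_p}+\frac1M\Big)|e_i\cdot w|\,d\pi .$$

*(d) If $\|v\|\le8$, then*
$$(\nabla G(p+v)-\nabla G(p))\cdot v\ge\frac1{40}\int_{|e_i\cdot v|\ge4\Lambda R_p}\frac\sigma{R_p}|e_i\cdot v|\,d\pi .$$

*(e) If $\|w-p\|\le8$, then $\mathcal N_p(w-p)\le80\,(G(w)-G_p(w))+\Delta$.*

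*Proof.* Abbreviate $R=R_p(i,\rho)$.

(a) By (E1), the difference is at most $\sum_kq_k2^k\sigma\Lambda\le(J+1)\Lambda\sigma\le\Delta$.

(b) Subgradients of $\ell_i$ at $e_i\cdot p+t$ and at $e_i\cdot p$ differ by at most $\mu_i\{\rho:|r|\le|t|\}$. By (E1), only scales with $2^k\sigma\Lambda\ge R$ contribute to $\nu_i\{t:|t|\ge|r|\}$. Their weights sum to at most $2\Lambda\sigma/R$. Now average over $t$ and $i$.

(c) Since $|b|\le\sigma/2$, only scales with $2^k\sigma\ge R/(2\Lambda)$ contribute to $\nu_i(I)$. Their weights sum to at most $4\Lambda\sigma/R$. By (E2),
$$\nu_i(I)\le\frac{4\Lambda\sigma}R\Big(\frac{2\Lambda|b|}R+\frac4M\Big)\le\Lambda^3\frac\sigma R\Big(\frac{|b|}R+\frac1M\Big).$$
Apply (6).

(d) Suppose $b\ge4\Lambda R$; negative $b$ is symmetric. Then $\sigma\le R\le1=2^J\sigma$, so some scale satisfies $R\le2^k\sigma<2R$. Its weight is at least $\sigma/(4R)$. By (E1) and (E3), at least a tenth of its points lie in $(-2\Lambda R,-R)\subseteq(r-b,r)$. Hence $\nu_i(I^\circ)\ge\sigma/(40R)$. Apply (6).

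(e) Let $v=w-p$. By convexity and (d),
$$G(w)-G_p(w)\ge\big(\nabla G(p+v/2)-\nabla G(p)\big)\cdot\frac v2\ge\frac1{80}\int_{|e_i\cdot v|\ge8\Lambda R}\frac\sigma R|e_i\cdot v|\,d\pi .$$
The rest of the integral defining $\mathcal N_p(v)$ is at most $16\Lambda\sigma\le\Delta$. ∎

### A.2 Properties of a probe

**Lemma A.2.** *Fix $G$ and $p,c\in\mathcal W^4$. Let $v=c-p$, and let $\Psi$ be given by (4). If $G$ and $G'$ are good, then:*

*(a) $\Psi(w)\le G(w)-\frac12(G(w)-G_p(w))+\Delta$ for all $w\in\mathcal W^4$.*

*(b) $\Psi(c)\ge G_p(c)+\mathcal H_p(v)-\mathcal N_p(v)/K$.*

*Whether or not they are good:*

*(c) The vector $h=\nabla\Psi-\nabla G(p)$ has norm at most $1$. Over the draw of $G'$, the relation $hh^\top\preceq\Sigma/K^2$ fails with probability at most $K^4\mathcal N_p(v)$.*

*Proof.* (a) Put $V=G(w)-G_p(w)\ge0$. Lemma A.1(a,b) for both smoothings, followed by (e), gives
$$G'(w)-G'_p(w)\le V+4\Delta+4\Lambda(80V+\Delta)\le\Lambda^2(V+\Delta).$$
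Since $G'_{p_j}(w)\le G'(w)$, we obtain $\Psi(w)\le G_p(w)+2\Lambda^{-1}(V+\Delta)$. This implies (a).

(b) We have $G'_{p_j}(p_j)\ge G'_p(p_j)$ and $c-p_j=(1-2^jK^{-4})v$. By Lemma A.1(d),
$$G'_{p_j}(c)-G'_p(c)\ge\tfrac12\big(\nabla G'(p_j)-\nabla G'(p)\big)\cdot v\ge\frac1{80}\int_{2^{-j}\le\omega}\frac\sigma{R_p}|e_i\cdot v|\,d\pi,$$
where $\omega=|e_i\cdot v|/(4\Lambda K^4R_p)$. The numbers $2^{-j}\le\omega$ with $0\le j\le\log_2K$ sum to at least $\min\{1,\omega\}-1/K$. Sum over $j$ and use $\Lambda^{-3}/(320\Lambda)\ge\Lambda^{-5}$.

(c) The density of $2^k\sigma\zeta_{ij}$ at $t$ is at most $1/\max\{\sigma,|t|\}$. Let $I$ be a closed interval of length $l$ with endpoint $r$. Then $\mathbb E\,\nu_i'(I)\le2l/R_p$, where $\nu_i'$ corresponds to $G'$. Indeed, this is trivial if $l\ge R_p/2$, and otherwise the density on $I$ is at most $2/R_p$.

By (6), $h=\frac1n\sum_i\beta_ie_i$ with $|\beta_i|\le4\Lambda^{-3}\le1$. Therefore
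$$\mathbb E\,\frac1n\sum_i\beta_i^2\le\mathbb E\,\frac1n\sum_i|\beta_i|\le\Lambda^{-3}\sum_j2^{-j}\cdot\frac{2\cdot2^jK^{-4}}\sigma\,\mathcal N_p(v)\le K^2\mathcal N_p(v).$$
Markov's inequality and (3) finish the proof. ∎

### A.3 Movement of the centroid and the number of cuts

We use three classical facts.

- **Grünbaum's inequality** [15, Lemma 5.12]. Under a log-concave probability density, a halfspace containing the mean has mass at least $1/e$.
- **The Brascamp–Lieb inequality** [5]. A Gaussian with covariance $s^2I$, conditioned on a convex set of positive measure, has covariance at most $s^2I$.
- **Šidák's inequality** [19]. A centered Gaussian vector satisfies $\mathbb P(|X_j|\le1\ \forall j)\ge\prod_j\mathbb P(|X_j|\le1)$.

**Lemma A.3.** *In every run of Level, the points $c,p,\bar w$ stay in $\mathcal W^4$. The squares of the net displacements of $c$ in the rounds sum to at most $10$.*

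*Proof.* Let $P'\subseteq P$ have centroids $c'$ and $c$. The Hessian of $\theta\mapsto\log\mathbb E_{\gamma|P}\,e^{\theta\cdot(w-c)}$ is the covariance of a shifted Gaussian conditioned on $P$. So this function is at most $s^2\|\theta\|^2/2$. By Jensen's inequality,
$$\theta\cdot(c'-c)\le\log\mathbb E_{\gamma|P'}\,e^{\theta\cdot(w-c)}\le\log\frac{\gamma(P)}{\gamma(P')}+\frac{s^2\|\theta\|^2}2 .$$
Optimizing over $\theta$ gives $\|c'-c\|^2\le2s^2\log(\gamma(P)/\gamma(P'))$.

By Grünbaum's inequality, $\gamma(P)\ge e^{-Q}$ throughout. Hence $\|c\|^2\le2s^2Q=10$, and the bounds on the displacements telescope to at most $10$. The points $p$ and $\bar w$ are convex combinations of centroids. ∎

A run makes at most $Q+N\le2Q$ probes. Call a probe *exceptional* if $\mathcal N_p(c-p)\le161\kappa$ and $hh^\top\not\preceq\Sigma/K^2$. By Lemma A.2(c), a probe is exceptional with probability at most $1610/K$, conditionally on the past. The number $X$ of exceptional probes therefore satisfies $\mathbb Ee^X\le\exp(6000K^4)$, and so $\mathbb P(X>N)\le e^{-\Lambda}$.

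Let $\mathcal E$ be the event that all smoothings in the run are good and $X\le N$. By (5),
$$\mathbb P(\mathcal E)\ge1-\delta/K.\tag{7}$$

**Lemma A.4.** *Suppose $F(u)\le0$ for some $u\in\mathcal W^1$. On $\mathcal E$, Level makes fewer than $Q$ cuts.*

*Proof.* Suppose it makes $Q$ cuts. We attach a vector $a$ to each cut so that $a\cdot(c-u)>1$, where $c$ is the centroid just before that cut.

For a cut along $\nabla F(c)$, take $a=\nabla F(c)/\kappa$. The inequality follows from $F(c)>\kappa$ and convexity. By (3), $aa^\top\preceq\Sigma/\kappa^2$.

For a cut along $\nabla\Psi$, take $a=\nabla\Psi/\Delta$. The inequality holds because $\Psi(c)>3\Delta$, while Lemma A.2(a) gives $\Psi(u)\le G(u)+\Delta\le2\Delta$.

At such a cut we also have $G(c)\le\kappa+\Delta$. Lemma A.2(a) at $w=c$ then gives $G(c)-G_p(c)\le2\kappa$, and Lemma A.1(e) gives $\mathcal N_p(c-p)\le161\kappa$. So either the probe is exceptional or $hh^\top\preceq\Sigma/K^2$.

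Now $(g+h)(g+h)^\top\preceq2gg^\top+2hh^\top$, and $2/(K\Delta)^2\le1/\kappa^2$. Hence every cut satisfies
$$aa^\top\preceq A:=\frac\Sigma{\kappa^2}+\frac2{\Delta^2}\Big(\sum_{\text{rounds}}\nabla G(p)\nabla G(p)^\top+\sum_{\text{exceptional probes}}hh^\top\Big).$$
The two sums involve at most $2N$ vectors, each of norm at most $1$. Use the trace bound for the first term and add the rank-one terms one at a time:
$$\log\det(I+4s^2A)\le\frac{4s^2}{\kappa^2}+2N\log\Big(1+\frac{8s^2}{\Delta^2}\Big)\le\frac Q5+N\Lambda\le\frac{2Q}5 .$$

Let $C=\{v:|a\cdot v|\le1\text{ for all }Q\text{ cuts}\}$. The final polyhedron $P$ contains $u+C$. Since $C$ is symmetric,
$$\gamma(u+C)=e^{-\|u\|^2/(2s^2)}\int_C\cosh(u\cdot v/s^2)\,d\gamma(v)\ge e^{-Q/10}\gamma(C).$$

Let $\tilde\gamma$ be the centered Gaussian with covariance $(s^{-2}I+4A)^{-1}$. Under $\tilde\gamma$, each $a\cdot v$ has variance at most $1/4$, so Šidák's inequality gives $\tilde\gamma(C)\ge0.95^Q$. Also $d\gamma/d\tilde\gamma\ge\det(I+4s^2A)^{-1/2}\ge e^{-Q/5}$. Therefore
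$$\gamma(P)\ge(0.95\,e^{-0.3})^Q>0.7^Q .$$
On the other hand, every $a$ is nonzero, so Grünbaum's inequality gives $\gamma(P)\le(1-1/e)^Q<0.64^Q$. This is a contradiction. ∎

### A.4 Rounds cannot keep failing

Call a round *short* if the net displacement of $c$ in it is at most $K^{-2}$.

**Lemma A.5.** *On $\mathcal E$, there are no $\Lambda$ consecutive completed rounds that are all short and all fail.*

*Proof.* Suppose there are, and number them $1,\dots,\Lambda$. The point $\bar w$ is the same in all of them. Round $k$ starts at centroid $c_{k-1}$, uses the point $p_k=(1-\tau)\bar w+\tau c_{k-1}$, and ends at $c_k$. Put
$$v_k=c_k-p_k,\qquad H_k=\mathcal H_{p_k}(v_k),\qquad n_k=\mathcal N_{p_k}(v_k),\qquad a_k=\Gamma/2-G_{p_k}(c_k).$$
Let $\theta=2\Lambda^3/K$. Our parameters satisfy $80\theta\le\frac12$ and $\Gamma/2\ge3\Delta+161\theta\kappa$.

*Step 1: the end of round $k$.* We have $F(c_k)\le\kappa$, so Lemma A.1(a,e) gives
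$$n_k\le80a_k+161\kappa.\tag{8}$$
The last probe had $\Psi(c_k)\le3\Delta$. By Lemma A.2(b) and (8),
$$H_k\le a_k-\Gamma/2+3\Delta+\theta n_k\le(1+80\theta)a_k .$$
In particular,
$$a_k\ge0,\qquad H_k\le\tfrac32a_k.\tag{9}$$

*Step 2: the change of gradient.* Let $2\le k\le\Lambda-1$. Shortness gives $\|p_{k+1}-p_k\|\le\tau K^{-2}\le\sigma/2$, and the same holds for $\|p_k-p_{k-1}\|$. Also
$$p_{k+1}-p_k=\tau(c_k-c_{k-1}),\qquad c_k-c_{k-1}=v_k-v_{k-1}+(p_k-p_{k-1}).$$
Write $b=\max\{|e_i\cdot v_k|,|e_i\cdot v_{k-1}|\}$ and $R=R_{p_k}\ge K^{-6}$. Then $|e_i\cdot(c_k-c_{k-1})|\le\min\{K^{-2},2b\}+\tau K^{-2}$, so
$$\frac{|e_i\cdot(p_{k+1}-p_k)|}R\le2\Lambda^{-9}\min\Big\{1,\frac b{K^4R}\Big\}+\frac1K .$$
Since $R_{p_{k-1}}\le2R_{p_k}$, we have $\mathcal H_{p_k}(v_{k-1})\le4H_{k-1}$. Lemma A.1(c) with $M=K$ now gives
$$\big(\nabla G(p_{k+1})-\nabla G(p_k)\big)\cdot v_k\le\frac2\Lambda(H_k+4H_{k-1})+\theta n_k\le\frac{H_k+H_{k-1}}8+\theta n_k.\tag{10}$$

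*Step 3: round $k+1$ fails.* Using $G_{p_{k+1}}(p_k)\le G(p_k)$, we get
$$\Gamma<G_{p_{k+1}}(c_k)\le G_{p_k}(c_k)+\big(\nabla G(p_{k+1})-\nabla G(p_k)\big)\cdot v_k .$$
By (8) and (10), this implies
$$3\Delta+\frac{a_k}2<\frac{H_k+H_{k-1}}8 .$$
By (9), it follows that $H_{k-1}>\frac53H_k+24\Delta$.

Iterating from $k=\Lambda-1$ down to $k=2$ gives $H_1>(5/3)^{\Lambda-3}\Delta>16$. But $H_1\le2\|v_1\|\le16$, a contradiction. ∎

### A.5 Proof of Theorem 3.2

*One run.* Suppose $\min_{\mathcal W^1}F\le0$ and $\mathcal E$ holds. By Lemma A.4, all $N$ rounds are completed. Split them into $\Lambda^{11}K^4$ blocks of $\Lambda$ rounds. By Lemma A.3, at most $10K^4$ rounds are not short. By Lemma A.5, every block of short rounds contains a success. So at least $\Lambda^{10}K^4=\Lambda/\tau$ rounds succeed.

In a successful round,
$$G(p)=(1-\tau)G_p(\bar w)+\tau G_p(c)\le(1-\tau)G(\bar w)+\tau\Gamma .$$
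Failed rounds leave $\bar w$ unchanged, and $G(\bar w)\le\kappa+\Delta\le1$ before the first round. The output therefore satisfies $G(\bar w)\le\Gamma+e^{-\Lambda}$, and so $F(\bar w)\le2\Gamma$.

*Bisection.* Start with the interval $[F(0)-1,F(0)]$ and the stored point $0$. Run $\mathrm{Level}(F-\chi)$, where $\chi$ is the midpoint. If the output has $F\le\chi+2\Gamma$, store it and make $\chi$ the upper endpoint. Otherwise make $\chi$ the lower endpoint. Do this $J=6\log_2K\le K$ times and return the last stored point.

By (7), with probability at least $1-\delta$ the event $\mathcal E$ holds in every run. Then the lower endpoint never exceeds $\min_{\mathcal W^1}F$. The stored value never exceeds the upper endpoint by more than $2\Gamma$. The final error is thus at most $2\Gamma+K^{-6}\le\varepsilon$. The output lies in $\mathcal W^4$ by Lemma A.3.

*Queries.* One run makes at most $N$ linearizations of $G$, each costing at most $K\Lambda^2$ queries. It also makes at most $2Q$ probes, each costing at most $\Lambda^3$, and $O(Q)$ direct queries. The total over all runs is $O(\Lambda^{15}K^5)=\tilde O(\varepsilon^{-5/6})$. ∎

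### A.6 Proofs of Theorems 3.1 and 3.3

Let $u$ minimize $F_D$ on $\mathcal W^B$, and let $\hat w$ be the output of Theorem 3.2. Since $\|\hat w-u\|\le5B$,
$$F_D(\hat w)-F_D(u)\le F_S(\hat w)-F_S(u)+25\alpha B^2+Y .$$
For Theorem 3.3, apply Lemma 2.1 with $t=\log(2/\delta)$ and $\alpha=(L/B)\sqrt{(1+t)/n}$.

For Theorem 3.1(a), use failure probability $1/n$ and $\alpha=L/(B\sqrt n)$. Then $\mathbb E[F_S(\hat w)-F_S(u)]\le\varepsilon+5LB/n$, and the result follows.

For Theorem 3.1(b), let $\lambda=L/\sqrt n$. Apply Theorem 3.2 for each $B=2^j$ with $0\le j\le\lceil\log_2\sqrt n\rceil$, using $\varepsilon=\lambda B$ and total failure probability $1/n$. This costs $\tilde O(n^{5/12})$ queries. Among the outputs and the origin, let $\hat w$ minimize $F_S(w)+\lambda\|w\|^2$.

Fix any $u$. If all runs succeed, then
$$F_S(\hat w)+\lambda\|\hat w\|^2\le F_S(u)+68\lambda(\|u\|^2+1).$$
For $\|u\|\le\sqrt n$, this follows from the run with the smallest $B\ge\|u\|$, which has $1\le B^2\le4\|u\|^2+1$. For $\|u\|>\sqrt n$, it follows from $F_S(0)\le F_S(u)+L\|u\|$. Comparison with the origin also bounds the left side by $F_S(u)+L\|u\|$ when a run fails.

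Take $\alpha=\lambda/2$ in Lemma 2.1, so that $\alpha\|\hat w-u\|^2\le\lambda\|\hat w\|^2+\lambda\|u\|^2$. We obtain
$$\mathbb EF_D(\hat w)-F_D(u)\le69\lambda(\|u\|^2+1)+\frac{L\|u\|}n+\frac{128L}{\sqrt n}.\qquad∎$$

## B Proof of Lemma 2.1

Let $Z(r)$ be the supremum of $(F_D-F_S)(w)-(F_D-F_S)(u)$ over $\|w-u\|\le r$. The Rademacher bound for a shifted ball [1, Lemma 2.1] states that
$$\mathbb E\sup_{\|w-u\|\le r}(F_D-F_S)(w)\le\frac{2Lr}{\sqrt n}.$$
The subtracted term has mean zero, so the same bound holds for $\mathbb EZ(r)$. Changing one example changes $Z(r)$ by at most $2Lr/n$.

Put $\varrho=4L\sqrt{(1+t)/n}$ and $r_j=j\varrho/\alpha$. By McDiarmid's inequality, except with probability $\sum_{j\ge1}e^{-t-j}\le e^{-t}$,
$$Z(r_j)\le\frac{Lr_j}{\sqrt n}\Big(2+\sqrt{2(t+j)}\Big)\le\frac{j^{3/2}\varrho^2}\alpha\qquad\text{for all }j\ge1 .$$
For $r_{j-1}\le\|w-u\|\le r_j$, the expression defining $Y$ is then at most
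$$\big(j^{3/2}-(j-1)^2\big)\frac{\varrho^2}\alpha\le\frac{2\varrho^2}\alpha .$$
This is the tail bound, and integrating it gives the bound on $\mathbb EY$. ∎

## C Proof of Theorem 4.1

Put $\vartheta=\eta T$, and let $u$ minimize $F_D(u)+\|u\|^2/\vartheta$. Then $-2u/\vartheta\in\partial F_D(u)$. Take $\alpha=1/(68\vartheta)$ in Lemma 2.1, and set
$$R=\max_{1\le t\le T}\|w_t-u\|,\qquad Z=Y+\tfrac32\eta L^2 .$$

Expand $\|w_j-u\|^2$, use $F_S(w_j)\le F_S(w_{j-1})+\eta L^2$, and sum over $j\le t$. By convexity,
$$\eta t\,\big(F_S(\bar w_t)-F_S(u)\big)+\tfrac12\|w_t-u\|^2\le\tfrac12\|u\|^2+\tfrac32\vartheta\eta L^2.\tag{11}$$
Since $\|\bar w_t-u\|\le R$, the subgradient inequality at $u$ and the definition of $Y$ give
$$F_S(\bar w_t)-F_S(u)\ge-\frac{2\|u\|R}\vartheta-\alpha R^2-Y .$$
Substitute this in (11) and maximize over $t$:
$$\tfrac12R^2\le\tfrac12\|u\|^2+2\|u\|R+\tfrac1{68}R^2+\vartheta Z .$$
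As $2\|u\|R\le8\|u\|^2+R^2/8$, we get $R^2\le34\|u\|^2+4\vartheta Z$. Finally, (11) at $t=T$ yields
$$F_D(\bar w_T)-F_D(u)\le\frac{\|u\|^2}{2\vartheta}+\alpha R^2+Z\le\frac{\|u\|^2}\vartheta+3\eta L^2+2Y .$$
Both statements now follow from Lemma 2.1. ∎
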